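\documentclass[12pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mse}[2]{\mathrm{MSE}(#1\,|\,#2)}
\newcommand{\sph}[2]{\mathrm{SPH}(#1\,|\,#2)}
\newcommand{\JS}{\eta^{\mathrm{JS}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{\Large\bf A finite-sample Stein paradox\\ for the first principal component}
\author{Claude}
\date{Autonomous unpublished manuscript}

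\begin{document}
\maketitle

\begin{abstract}
Stein's paradox holds in a fixed dimension and at every value of the
parameter. Its counterpart for principal components has so far been a limit
theorem. We prove an exact version. In a single-spike model with white
Gaussian noise of unknown variance, James-Stein shrinkage of the scaled first
principal component toward its grand mean lowers the mean-squared error at
every parameter value if and only if the dimension $p$ is at least four. This
holds for every sample size $n\ge2$. Except at $(n,p)=(2,4)$, we find exactly
which shrinkage constants have this property. The results extend to target
subspaces of dimension up to $p/2-1$. The expected squared sine of the angle
also improves, for all sample sizes and spike strengths, once the squared
cosine between the target line and the population eigenvector exceeds
$C\sqrt{\log p/p}$. This threshold is sharp up to the logarithm.
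\end{abstract}

\section{Introduction}\label{sec:intro}
The theorems of Stein (1956) and James \& Stein (1961) involve no
approximation. Suppose we observe $\eta=\theta+w$ in $\R^p$, with
$w\sim N(0,\nu^2I)$, and an independent variable $\Omega\sim\nu^2\chi^2_m$.
Let $P$ project onto the constant vectors and put $Q=I-P$. The estimator
\begin{equation}\label{classic}
 P\eta+\Big(1-\frac{a\,\Omega}{|Q\eta|^2}\Big)Q\eta
\end{equation}
has a smaller risk than $\eta$ at every $(\theta,\nu)$ when $p\ge4$ and
$0<a<2(p-3)/(m+2)$.

Shkolnik (2022) carried this formula over to principal component analysis,
building on Goldberg, Papanicolaou \& Shkolnik (2022). There, $\eta$ is the
leading eigenvector $h$ of a sample covariance matrix, scaled by the square
root of its eigenvalue. The sample size $n$ is fixed, $p\uparrow\infty$, and
the spike grows linearly in $p$. Theorem~3.1 of that paper shows that shrinkage
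multiplies the limiting mean-squared error by a factor
$c_\infty<1$.\footnote{Theorem numbers for Shkolnik (2022) refer to the arXiv
version of September 2021.} Its Theorem~3.2 shows that the limiting angle
improves unless the population eigenvector is asymptotically orthogonal to the
constants.

This theory was developed further by Goldberg \& Kercheval (2023). It was
extended to target subspaces by Gurdogan \& Kercheval (2022) and Goldberg,
Gurdogan \& Kercheval (2025), and to several spikes by Yoon \& Jung (2025).
Bernstein et al.\ (2026) and Gurdogan \& Shkolnik (2026) study the eigenvector
error itself in the same regime. Most recently, Seong, Hong \& Jung (2026)
treat $p/n\to\gamma\in(0,\infty)$ with spikes above the phase transition. They
use a different shrinkage weight, which has a better limiting angle in that
regime. All of these guarantees concern limits along a sequence of models. They
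do not identify any pair $(n,p)$ at which shrinkage helps whatever the signal
may be. To our knowledge, no such result was available.

We prove one for the following recipe. Its inputs are a sample covariance
matrix $S$ with leading eigenpair $(\ell,h)$, and the orthogonal projection
$P=I-Q$ onto a fixed target subspace of dimension $k$. Shrinkage toward the
grand mean has $k=1$.
\begin{description}
\item[Step 1.] Form $\eta=\sqrt{\ell}\,h$ and compute
\[
 c=1-a_*\frac{\tr S-\ell}{|Q\eta|^2},\qquad
 a_*=\frac{p-k-2}{(n-1)(p-1)+2}.
\]
\item[Step 2.] Report $\JS=P\eta+c\,Q\eta$, or its positive part
$\eta^+=P\eta+\max(c,0)\,Q\eta$. The estimated direction is
$h^+=\eta^+/|\eta^+|$.
\end{description}
For the grand mean, $\JS$ is the estimator of Shkolnik (2022) with the constant
$1/(\min(n,p)-1)$ replaced by $a_*$. The two constants have the same limit as
$p\uparrow\infty$ with $n$ fixed.

Theorem~\ref{thm:mse} shows that $\JS$ has a strictly smaller risk than $\eta$
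whenever $n\ge2$ and $p\ge2k+2$. No condition is placed on the spike, the
factor scores or the ratio $p/n$. For the grand mean, the critical dimension is
four, as it is for \eqref{classic}. For $n\ge3$ the constants that work are
exactly those in $(0,2a_*]$. Theorem~\ref{thm:sph} treats the angle, uniformly
in $n$ and in the spike strength, and so covers spikes at and below the phase
transition. In return for these conclusions we assume white Gaussian noise,
which the limit theorems do not need. Remark~\ref{rem:skew} shows that some
restriction on the noise law is unavoidable.

The classical proof does not transfer, because $\eta$ is biased, is not
Gaussian, and is dependent on the noise estimate $\tr S-\ell$. Exact results
for matrix means, such as Efron \& Morris (1972), improve on the raw data matrix
and not on its principal component. Unbiased risk estimates for spectral
estimators (Cand\`es, Sing-Long \& Trzasko 2013) also concern a matrix loss. We
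borrow integration by parts from Stein (1981), and apply it to an eigenvalue
density as Sheena (1995) does in covariance estimation. The resulting identity
still contains unobservable terms. The main work is to show that the repulsion
between sample eigenvalues outweighs them.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:js} states the
theorems and two geometric lemmas, and Section~\ref{sec:proofs} proves the
theorems. Supporting calculations are in Appendix~\ref{app}. We write $|\cdot|$
for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and
$(\nu)_i=\nu(\nu+1)\cdots(\nu+i-1)$.

\section{A spiked model of fixed size}\label{sec:model}
The columns of the $p\times n$ matrix $Y$ are the observations.

\begin{assumption}\label{asm:model}
We have $n\ge2$ and $Y=\beta X^\top+\cE$, where the entries of $\cE$ are
independent $N(0,\delta^2)$ variables. The vectors
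$\beta\in\R^p\setminus\{0\}$ and $X\in\R^n$ and the number $\delta>0$ are
unknown parameters.
\end{assumption}

Random scores $X$ independent of $\cE$ are covered by conditioning, whatever
their joint law. Standard normal scores give i.i.d.\ observations from
$N(0,\beta\beta^\top+\delta^2I)$.\footnote{Shkolnik (2022) counts the noise
along $\beta$ as part of the spike. That convention does not affect the limits
obtained there.} Let $(\ell,h)$ be the leading eigenpair of $S=YY^\top/n$, with
$|h|=1$. As in Shkolnik (2022), put
\[
 b=\beta/|\beta|,\qquad \theta=\frac{|X|}{\sqrt n}\,\beta,\qquad
 \eta=\sqrt\ell\,h,
\]
and measure errors by
\[
 \mse{\eta}{\theta}=|\eta-\theta|^2/p,\qquad \sph{h}{b}=1-\ip hb^2 .
\]
The data do not identify the sign of $\beta$. We compute losses with the sign
that is most favorable to the usual estimator.

\begin{assumption}[orientation]\label{asm:sign}
$\ip hb\ge0$.
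\end{assumption}

Our estimators are odd functions of $h$, so they can be computed up to sign
without knowing $b$. We say that an estimator \emph{dominates} $\eta$ if its
expected MSE is strictly smaller at every $(\beta,X,\delta)$.\footnote{The
results also hold if each estimator is scored with its own best sign. This
leaves the loss of $\eta$ unchanged and cannot raise any other loss. In the
counterexample of Section~\ref{sec:nec} the best signs coincide. Only the
comparison between $\eta^+$ and $\JS$ uses the common orientation.}

\section{James-Stein estimation in a fixed dimension}\label{sec:js}
\subsection{The estimator and its risk}
Let $1\le k<p$, and set
\[
 d=p-k-2,\qquad m=(n-1)(p-1),\qquad s=|Pb|,\qquad q=|Qb|.
\]
Thus $a_*=d/(m+2)$, and $\JS$ is the member $a=a_*$ of the family
\[
 \eta_a=P\eta+\Big(1-a\,\frac{\tr S-\ell}{|Q\eta|^2}\Big)Q\eta,\qquad a>0 .
\]

\begin{theorem}\label{thm:mse}
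Let Assumptions \ref{asm:model} and \ref{asm:sign} hold.
\begin{enumerate}
\item[(i)] If $p\ge2k+2$, then $\JS$ dominates $\eta$, and the risk of $\eta^+$
is at most that of $\JS$.
\item[(ii)] Let $n\ge3$ and $p\ge2k+2$, or let $n=2$ and $p\ge3k+2$. Then
$\eta_a$ dominates $\eta$ if and only if $a\le2a_*$. Moreover, for every $a>0$
and every $(\beta,X,\delta)$,
\begin{equation}\label{pyth}
 \E\,\mse{\eta_a}{\theta}<\E\,\mse{\eta}{\theta}
 -\Big(\frac{2a_*}{a}-1\Big)\E\,\mse{\eta_a}{\eta}.
\end{equation}
\item[(iii)] For any $p>k$ and $a>\max(0,2a_*)$, the risk of $\eta_a$ exceeds
that of $\eta$ at some parameter value. In particular, no $\eta_a$ dominates
$\eta$ when $p\le k+2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Consider shrinkage toward the grand mean. For every $n\ge2$, some $\eta_a$
dominates $\eta$ if and only if $p\ge4$. The estimator of Shkolnik (2022), which
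has $a=1/(\min(n,p)-1)$, dominates $\eta$ if and only if
\[
 p\ge6,\qquad n\le2p-6,\qquad (n,p)\ne(2,6).
\]
\end{corollary}

Indeed, for that estimator $a\le2a_*$ reads $(n-1)(p-5)\ge2$ when $n\le p$, and
$(p-1)(2p-5-n)\ge2$ when $n>p$.

\begin{remark}
At $a=a_*$, inequality \eqref{pyth} says that the risk falls by more than the
mean square of the observable correction $\JS-\eta$. In the regime of Shkolnik
(2022), the two losses on the right tend to $\delta^2/n$ and
$(1-c_\infty)\delta^2/n$. Their difference $c_\infty\delta^2/n$ is the limit in
Theorem~3.1 of that paper. So the limiting losses satisfy \eqref{pyth} with
equality.
\end{remark}

For the angle, the gain depends on the alignment $s$ between $b$ and the target.

\begin{theorem}\label{thm:sph}
Let Assumptions \ref{asm:model} and \ref{asm:sign} hold, with $k=1$ and $p\ge4$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C_0$ such that $ps^4\ge C_0\log p$
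implies
\[
 \E\,\sph{h^+}{b}<\E\,\sph{h}{b}
\]
for all $n\ge2$ and all $|\beta|$, $X$ and $\delta$.
\item[(ii)] For each $n\ge2$ there are $c_n>0$ and $p_n$ with the following
property. If $p\ge p_n$ and $ps^4\le c_n$, then the reverse strict inequality
holds at some value of $|\beta||X|/\delta$.
\end{enumerate}
\end{theorem}

Three cases remain open. Theorem~\ref{thm:mse} does not decide domination for
$k+3\le p\le2k+1$, a range that is empty when $k=1$. For $n=2$ and
$2k+2\le p\le3k+1$, the proof gives domination for $a\le d/p$, which includes
$a_*$ but stops short of $2a_*$. Finally, a factor $\log p$ separates the two
parts of Theorem~\ref{thm:sph}.

\subsection{The geometry of the shrinkage direction}\label{sec:geom}
In this subsection $p\ge2k+2$, that is, $d\ge k$. For $0<y<1$ write $t=1-y^2$,
and let $v$ be uniform on the parallel $\{v:|v|=1,\ \ip vb=y\}$. The target will
enter the risk only through
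\[
 H(y)=\E\,\frac1{|Qv|^2}\ge1,\qquad F(y)=\E\,\frac{\ip{Qv}{b}}{y\,|Qv|^2}.
\]
Both are finite for almost every $y$, because $Q$ has rank at least three.

Now give $y$ the law of $|u_1|$, with $u$ uniform on the unit sphere of $\R^p$.
For $l\ge0$, let $\E_l$ and $\E_l'$ denote expectations after reweighting this
law by $y^{2l}$ and by $t\,y^{2l}$ respectively, and normalizing. Since
$\E_l\,y^2=(2l+1)/(2l+p)$, any integrable $f(y)$ satisfies
\begin{equation}\label{tilt}
\begin{aligned}
 (p-1)\E_l'f&=(2l+p)\E_lf-(2l+1)\E_{l+1}f,\\
 (p-1)\E_l'[y^2f/t]&=(2l+1)\E_{l+1}f .
\end{aligned}
\end{equation}
Put $K_l=(p+2l-2)/(d+2l)=1+k/(d+2l)$, so that $K_l\le K_0\le2$.

\begin{lemma}\label{lem:means}
We have $F\ge0$ almost everywhere. For $l\ge0$,
\begin{enumerate}
\item[(a)] $d\,\E_lH=p-2+2l(1-\E_lF)$;
\item[(b)] $\tau_l=\E_lF/K_l$ lies in $[0,1]$ and is nondecreasing in $l$;
\item[(c)] $(p-1)\E_l'H\le(p-3+2K_0)\E_{l+1}H$.
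\end{enumerate}
\end{lemma}

The next bound is uniform in the position of $b$ relative to the target.

\begin{lemma}\label{lem:theta}
Suppose that $0\le\alpha\le d/(2p)$, or that $d\ge2k$ and
$0\le\alpha\le d/(p+1)$. Then
\[
 \Theta=\frac F2-\frac{y^2(1-F)}{t}+\alpha H
 \quad\text{satisfies}\quad
 \E_l'\Theta\le\frac43(1+\alpha)\quad\text{for all }l\ge0 .
\]
\end{lemma}

\section{Proofs of the theorems}\label{sec:proofs}
The argument has four parts.
\begin{enumerate}
\item[(1)] Section~\ref{sec:key} derives an exact identity for the difference
of the risks.
\item[(2)] Section~\ref{sec:sign} determines its sign.
\item[(3)] Section~\ref{sec:nec} treats the positive part and the converse.
\item[(4)] Section~\ref{sec:angle} proves Theorem~\ref{thm:sph}.
\end{enumerate}
We use the following standard results.

\begin{theo}[Wishart eigenvalues]
Let $Z$ be a $p\times n$ matrix of independent $N(0,1)$ entries, and let
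$r=\min(n,p)$. The nonzero eigenvalues $\lambda_1>\dots>\lambda_r$ of $ZZ^\top$
have density proportional to
\[
 \pi(\lambda)=\prod_i\lambda_i^{(|n-p|-1)/2}e^{-\lambda_i/2}
 \prod_{i<j}(\lambda_i-\lambda_j).
\]
An orthonormal eigenbasis, taken with random signs and a uniformly random basis
of the kernel, is Haar distributed and independent of $\lambda$.
\end{theo}

See Muirhead (1982, Section 3.2) for the density. The second statement follows
from orthogonal invariance.

\begin{theo}[Gaussian tails]
For the same $Z$ and $x>0$, $\Prob(\|Z\|>\sqrt p+\sqrt n+x)\le e^{-x^2/2}$. For
$0<x<1$, $\Prob(|\chi^2_\nu/\nu-1|>x)\le2e^{-\nu x^2/8}$.
\end{theo}

The first bound is in Davidson \& Szarek (2001), and the second is Chernoff's
bound.

By scaling we take $\delta=1$. Write $\beta X^\top=\rho\,bx^\top$ with $|x|=1$,
so that $\sqrt n\,\theta=\rho b$. Let $\lambda_1>\dots>\lambda_r$ be the nonzero
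eigenvalues of $YY^\top$, and let $\lambda_j=0$ for $j>r$. Put
\[
 R=\sum_{j\ge2}\lambda_j,\qquad
 \Lambda=\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j},\qquad
 y=\ip hb,\qquad t=1-y^2 .
\]

\subsection{An identity for the risk}\label{sec:key}
The likelihood ratio of $Y$ against pure noise is
$\exp(\rho\,b^\top Yx-\rho^2/2)$. The law of $YY^\top$ does not depend on $x$,
so we may average this ratio over the unit sphere of $\R^n$, as in James (1964).
The average is $e^{-\rho^2/2}\Phi(\rho^2b^\top YY^\top b)$, where
\[
 \Phi(z^2)=\operatorname*{avg}_{|x|=1}e^{zx_1}
 =\sum_{i\ge0}\frac{(z^2/4)^i}{i!\,(n/2)_i}.
\]
Let $u$ be the coordinate vector of $b$ in the eigenbasis of $YY^\top$, so that
$y=|u_1|$. With respect to Lebesgue measure and the uniform law on the sphere,
$(\lambda,u)$ has density proportional to
\begin{equation}\label{density}
 \pi(\lambda)\,\Phi(z^2),\qquad z^2=\rho^2\sum_j\lambda_ju_j^2 .
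\end{equation}
The law of $Y$ is invariant under orthogonal maps that fix $b$. Hence, given
$(\lambda,y)$, the vector $h$ is uniform on its parallel.

Write $u_j=\sqrt t\,\omega_j$ for $j\ge2$. Under the uniform law the
$\omega_j$ are independent of $y$, and
\begin{equation}\label{series}
 z^2=\rho^2\big(\bar\lambda+(\lambda_1-\bar\lambda)y^2\big),\qquad
 \bar\lambda=\sum_{j\ge2}\lambda_j\omega_j^2\le\lambda_1 .
\end{equation}
So $\Phi(z^2)$ and $\Phi'(z^2)$ are power series in $y^2$ with nonnegative
coefficients. In particular, the law of $y$ given $\lambda$ is a mixture of the
laws $\E_0,\E_1,\dots$, and its density relative to $\E_0$ is nondecreasing.

Expanding the square gives
\begin{equation}\label{diff}
 n\big(|\eta_a-\theta|^2-|\eta-\theta|^2\big)
 =\frac{a^2R^2}{\lambda_1|Qh|^2}-2aR
 +\frac{2aR\rho\,\ip{Qh}b}{\sqrt{\lambda_1}\,|Qh|^2}.
\end{equation}
Assume $p\ge2k+2$ until the end of Section~\ref{sec:sign}, and define
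\[
 \zeta=\rho\sqrt{\lambda_1}\,y\le z,\qquad
 L=\frac{2\Phi'(z^2)}{\Phi(z^2)},\qquad T=L\,(z^2-\zeta^2).
\]
Conditioning on $(\lambda,y)$ shows that \eqref{diff} has mean $a^2\cA-2a\cB$,
where
\[
 \cA=\E\Big[\frac{R^2H}{\lambda_1}\Big],\qquad
 \cB=\E\Big[R-\frac{R\,\zeta F}{\lambda_1}\Big].
\]
Also, $a^2\cA=n\,\E|\eta_a-\eta|^2$.

\begin{proposition}\label{prop:id}
For every real $\alpha$ we have $\cB-\alpha\cA=\E[R\,\Xi/\lambda_1]$, where
\[
 \Xi=n-1+\big(d-\alpha(m+2)\big)H+2\Lambda(1+\alpha H)-(\zeta-L\zeta^2)F
 +T\Big(\frac{y^2(1-F)}t-\alpha H\Big).
\]
\end{proposition}

\begin{proof}
All terms below are integrable. Indeed $\Phi(z^2)\le e^{\rho\sqrt{\lambda_1}}$,
$L\le1/n$ and $T/t\le\rho^2\lambda_1$. The functions $H$ and $F$ are
$\E_0$-integrable, and the poles of $\Lambda$ cancel against zeros of $\pi$.

First integrate the $\lambda_1$-derivative of \eqref{density} over
$(\lambda_2,\infty)$. The density vanishes at both ends. Since
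$\sum_{j=2}^r\lambda_1/(\lambda_1-\lambda_j)=r-1+\Lambda$, twice its logarithmic
derivative equals $(n+p-3+2\Lambda+L\zeta^2)/\lambda_1-1$. Multiplying by $R$,
we get
\begin{equation}\label{ibp1}
 \E R=\E\Big[\frac R{\lambda_1}\big(n+p-3+2\Lambda+L\zeta^2\big)\Big].
\end{equation}

Next fix $\lambda_1$, $u$ and the ratios $\lambda_j/R$ for $j\ge2$. The density
of $R$ is then proportional to
$R^{m/2-1}e^{-R/2}\Phi(z^2)\prod_{j=2}^r(\lambda_1-\lambda_j)$. Its product with
$R^2$ vanishes at both ends of the range of $R$. Integrating the derivative of
this product, and multiplying by $H/\lambda_1$, gives
\begin{equation}\label{ibp2}
 \cA=\E\Big[\frac R{\lambda_1}H\,(m+2-2\Lambda+T)\Big].
\end{equation}

Finally, \eqref{series} gives $y\,\partial_y\log\Phi(z^2)=L\zeta^2-Ty^2/t$.
Applying Lemma~\ref{lem:means}(a) to each term of the series for $\Phi(z^2)$ in
$y^2$ yields
\begin{equation}\label{ibp3}
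 d\,\E[H\mid\lambda]=p-2+\E\big[(L\zeta^2-Ty^2/t)(1-F)\mid\lambda\big].
\end{equation}
So in \eqref{ibp1} we may replace $p-2+L\zeta^2$ by $dH+L\zeta^2F+Ty^2(1-F)/t$.
Subtract $\E[R\zeta F/\lambda_1]$ and $\alpha$ times \eqref{ibp2} to finish.
\end{proof}

\subsection{Determining the sign}\label{sec:sign}
We need two bounds that do not depend on $\rho$. Let $M=(n-1)/2$ if $n\ge3$, and
$M=2/3$ if $n=2$.

\begin{lemma}\label{lem:phi}
\textup{(a)} $0\le z(1-zL)\le M$. \textup{(b)} For $2\le j\le r$, the variable
$U_j=L\rho^2(\lambda_1-\lambda_j)u_j^2$ satisfies $\E[U_j\mid\lambda]\le3/2$.
\end{lemma}

Take $\alpha=a_*$ in the cases of Theorem~\ref{thm:mse}(ii). In the remaining
case, where $n=2$ and $k\le d<2k$, take $\alpha=d/(2p)$. We have $m+2\ge2p$ for
$n\ge3$ and $m+2=p+1$ for $n=2$. So in every case Lemma~\ref{lem:theta} applies
and $\alpha(m+2)\le d$. We claim that
\begin{equation}\label{main}
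 \cB>\alpha\cA .
\end{equation}

By Lemma~\ref{lem:phi}(a) and $\zeta\le z$,
\[
 \zeta-L\zeta^2=\zeta(1-zL)+L\zeta(z-\zeta)<M+T/2\quad\text{almost surely}.
\]
The inequality is strict because either $\rho=0$, or $\zeta<z$ almost surely.
Since $F\ge0$ and $H\ge1$, it follows that
\begin{equation}\label{two}
 \Xi\ge\big[n-1+d-\alpha(m+2)-MF\big]+\big[2(1+\alpha)\Lambda-T\Theta\big],
\end{equation}
with strict inequality wherever $F>0$. We show that each bracket has a
nonnegative mean given $\lambda$.

For the first bracket, Lemma~\ref{lem:means}(b) and the mixture representation
give $\E[F\mid\lambda]\le K_0$. If $n\ge3$, then $MK_0\le n-1$. If $n=2$ and
$d\ge2k$, then $K_0\le3/2$ and $MK_0\le1$. In the remaining case $MK_0\le4/3$,
while $d-\alpha(m+2)=d(p-1)/(2p)\ge3/8$.

For the second bracket, observe that
\[
 T=\sum_{j=2}^r\frac{\lambda_j}{\lambda_1-\lambda_j}\,U_j .
\]
The product of $U_j$ and the density \eqref{density} is proportional to
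$t\,\omega_j^2\,\Phi'(z^2)$. By \eqref{series}, the functional
$f\mapsto\E[U_jf(y)\mid\lambda]$ is therefore a nonnegative combination of
$\E_0',\E_1',\dots$. Its total mass is at most $3/2$ by Lemma~\ref{lem:phi}(b).
Lemma~\ref{lem:theta} now gives $\E[U_j\Theta\mid\lambda]\le2(1+\alpha)$, and so
$\E[T\Theta\mid\lambda]\le2(1+\alpha)\Lambda$.

If $F=0$ almost everywhere, the first bracket is positive. Otherwise \eqref{two}
is strict with positive probability. In both cases Proposition~\ref{prop:id}
gives \eqref{main}.

The mean of \eqref{diff} is thus less than $a(a-2\alpha)\cA$. With $\alpha=a_*$
this is \eqref{pyth}, and it gives domination for $a\le2a_*$. In the remaining
case it gives domination for $a\le d/p$, and there $a_*=d/(p+1)<d/p$.

\subsection{The positive part and the converse}\label{sec:nec}
The comparison of $\eta^+$ with $\JS$ adapts the reflection argument of
Baranchik (1964). We have
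\[
 |\JS-\theta|^2-|\eta^+-\theta|^2\ge2\max(-c,0)\,\ip{Q\eta}{\theta}.
\]
Let $v=\pm h$ with a random sign. Given $\lambda$, the density of $v$ is a
nondecreasing function of $|\ip vb|$. The reflection $v\mapsto Pv-Qv$ preserves
the uniform law, $c$ and $|\ip{Qv}b|$. Of two mirror images, consider one with
$\ip{Pv}b\ip{Qv}b\ge0$. It has the larger density, and its oriented version has
$\ip{Qh}b\ge0$. So the right side above has a nonnegative mean. This completes
Theorem~\ref{thm:mse}(i).

For part (iii), take $b$ in the target subspace. The last term of \eqref{diff}
then vanishes. Let $\rho\uparrow\infty$ with $\cE$ fixed. The leading singular
vectors of $Y$ are $b+O(1/\rho)$ and $x+O(1/\rho)$. Hence
\[
 \sqrt{\lambda_1}\,Qh\to Q\cE x,\qquad
 R\to R_\infty=|(I-bb^\top)\cE(I-xx^\top)|^2 .
\]
The variables $|Q\cE x|^2\sim\chi^2_{d+2}$ and $R_\infty\sim\chi^2_m$ are
independent. Also $R\le|\cE|^2$, because $R$ is the squared distance from $Y$ to
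the matrices of rank at most one. We apply Fatou's lemma to the first term of
\eqref{diff} and dominated convergence to the second. The lower limit of the
mean is $+\infty$ if $d\le0$. If $d>0$, it is at least $am(a/a_*-2)$, which is
positive. This proves (iii), and with it the remaining direction of (ii). \qed

\begin{remark}\label{rem:skew}
Theorem~\ref{thm:mse} fails for general white noise. Let the entries of $\cE$ be
i.i.d., bounded and centered, with third moment $\kappa_3\ne0$. Shrink toward
the grand mean, and take $p\ge3$, $\sum b_i=0$, $\sum b_i^3\ne0$ and
$x=\pm(1,\dots,1)/\sqrt n$. Then $\sqrt{\lambda_1}h=\rho b+\cE x+O(1/\rho)$ and
$R=R_\infty+O(1/\rho)$, uniformly in $\cE$. So \eqref{diff} equals
$-2aR_\infty\ip b{\cE x}/\rho+O(\rho^{-2})$. Moreover
\[
 \E\big[R_\infty\ip b{\cE x}\big]
 =\kappa_3\sum_i(1-b_i^2)b_i\sum_j(1-x_j^2)x_j ,
\]
which is negative for one of the two signs of $x$. Hence no $\eta_a$ dominates
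$\eta$.
\end{remark}

\subsection{The angle}\label{sec:angle}
Let $k=1$, and let $e$ be a unit vector of the target with $\ip eb=s$. Put
\[
 \xi=\ip he,\qquad \epsilon=\frac{a_*R}{\lambda_1},\qquad
 g=\min\Big(1,\frac{\epsilon}{1-\xi^2}\Big).
\]
In this subsection $c=1-g$ denotes the truncated shrinkage parameter, and
$D=\xi^2+c^2(1-\xi^2)$. Then $\ip{h^+}b=(cy+gs\xi)/\sqrt D$, so
\begin{equation}\label{gain}
 \sph hb-\sph{h^+}b=\frac gD\Big\{2cy\xi(s-y\xi)+g(s^2-y^2)\xi^2\Big\}.
\end{equation}
Let $G$ be the mean of \eqref{gain} given $(\lambda,y)$. Since $h$ is uniform on
its parallel, $\xi=ys+\sqrt t\,q\,\omega$. Here $\omega$ is independent of
$(\lambda,y)$ and has density proportional to $(1-\omega^2)^{(p-4)/2}$ on
$[-1,1]$. Direct expansion shows that
\begin{equation}\label{xi}
 1-\xi^2=(yq-\sqrt t\,s\omega)^2+t(1-\omega^2)
 =(\sqrt t\,s-yq\omega)^2+q^2(1-\omega^2).
\end{equation}
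We have $\epsilon\le a_*(n-1)\le1-2/(p-1)$, and so $g\ge\epsilon$. When $c>0$,
$D=1-2\epsilon+\epsilon g\ge(1-\epsilon)^2$. Therefore
\begin{equation}\label{D}
 \max(\xi^2,c^2)\le D\le1,\qquad c/D\le(p-1)/2 .
\end{equation}
Set $\kappa=s^2/100$ and $\psi(\epsilon)=\epsilon\min(1,\epsilon/q^2)$, with
$\psi(\epsilon)=\epsilon$ if $q=0$. Below, $C$ denotes absolute constants that
do not depend on $C_0$. Since $s\le1$, a large $C_0$ forces $p$ to be large.

\begin{lemma}\label{lem:G}
Let $ps^4\ge C_0\log p$ with $C_0$ large enough. Then $G\ge-C\psi(\epsilon)$. If
$\epsilon\le(1+\kappa)t$, then $G\ge0$. If in addition $y\ge1/p$, then
$G\ge p^{-5}\psi(\epsilon)$.
\end{lemma}

\begin{proof}
\emph{Case $y\le s/2$.} For $q>0$, the density of $\xi$ is proportional to
$(1-y^2-s^2-\xi^2+2ys\xi)_+^{(p-4)/2}$. The ratio of its values at $|\xi|$ and
$-|\xi|$ is at least $\exp(2(p-4)ys|\xi|)$. Hence
\[
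 \E\big[\xi\bigm||\xi|,\lambda,y\big]\ge|\xi|\tanh\big((p-4)ys|\xi|\big),
\]
and this is trivially true for $q=0$. Using $\tanh v\ge v/(1+v)$, $|\xi|\le1$
and $(p-4)s^2\ge6$, we get
\[
 \E\big[ys\xi\bigm||\xi|,\lambda,y\big]
 \ge\frac{y^2\xi^2}{y/s+1/((p-4)s^2)}\ge\frac32y^2\xi^2 .
\]
The quantities $c,g,D$ are even in $\xi$. Given $|\xi|$, the braces in
\eqref{gain} thus have mean at least $(c+3g)y^2\xi^2\ge y^2\xi^2$. It follows
that $G\ge\epsilon\,y^4s^2$. Since $s^2\ge1/p$, all three claims hold.

\emph{Case $y>s/2$.} Expectations in this case are over $\omega$. Substituting
$ys=\xi-\sqrt t\,q\omega$ turns the braces in \eqref{gain} into
$\xi^2(2ct-g(q^2-t))-2c\,\xi\sqrt t\,q\omega$. The function $W=gc/D$ is
Lipschitz in $\xi$, and $c/D$ is nonincreasing in $|\xi|$. So
$(\xi W)'\le2W/(1-\xi^2)$. Integration by parts and \eqref{xi} give
\[
 2\sqrt t\,q\,\E[\omega\,\xi W]
 =\frac{2tq^2}{p-2}\E\big[(1-\omega^2)(\xi W)'\big]\le\frac{4t}{p-2}\E W .
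\]
Consequently $G\ge\E J$, where
\[
 J=\frac gD\Big\{\xi^2\big(2ct-g(q^2-t)\big)-\frac{4ct}{p-2}\Big\}.
\]
Let $N=1-y^2s^2=t+y^2q^2=q^2+ts^2$. By \eqref{xi}, we have
$1-\xi^2\ge N(1-\omega^2)/2$ and $gq^2\le\epsilon/(1-\omega^2)$. With \eqref{D},
this gives
\begin{equation}\label{crude}
 J\ge-g(gq^2+3t)\ge-\frac{2\min(1,\epsilon/N)(\epsilon+3t)}{(1-\omega^2)^2}.
\end{equation}
If $\epsilon>(1+\kappa)t$, then \eqref{crude} and $N\ge q^2$ give
$G\ge-C\psi(\epsilon)$.

Now let $\epsilon\le(1+\kappa)t$. On the event $|\omega|\le\kappa$ we have
$\xi\ge s^2/3$ and $|1-\xi^2-N|\le2\kappa N$. Hence
$\epsilon/(2N)\le g\le(1+4\kappa)t/N$, and $4/(p-2)\le\xi^2/2$ for large $C_0$.
Note also that
\[
 \tfrac32N-(t/2+q^2)=y^2q^2/2+ts^2\ge s^2N/2 .
\]
On this event the braces in $J$ are therefore at least
\[
 \xi^2\big(\tfrac32t-g(t/2+q^2)\big)\ge\xi^2t\,(s^2/2-6\kappa)\ge ts^6/27,
\]
so $J\ge s^6\epsilon t/(54N)$. Off this event, \eqref{crude} gives
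$J\ge-10(1-\omega^2)^{-2}\epsilon t/N$. For large $C_0$,
\[
 \E\big[(1-\omega^2)^{-2};\,|\omega|>\kappa\big]
 \le C\sqrt p\,e^{-(p-8)\kappa^2/2}\le p^{-3},
 \qquad s^6\ge p^{-3/2}.
\]
It follows that $G\ge s^6\epsilon t/(100N)$. Finally,
$t/N\ge t/(t+q^2)\ge\frac14\min(1,\epsilon/q^2)$. Hence
$G\ge s^6\psi(\epsilon)/400\ge p^{-5}\psi(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sph}]
Regard $Z=(I-bb^\top)Y$ as a standard Gaussian $(p-1)\times n$ matrix. It is
independent of $Y^\top b$. With $x_0=Y^\top b/|Y^\top b|$, put
\[
 A_0=|Y^\top b|^2,\qquad A_1=|Zx_0|^2,\qquad A_2=|Z|^2-A_1 .
\]
These are independent, with laws $\chi^2_n(\rho^2)$ (noncentral),
$\chi^2_{p-1}$ and $\chi^2_m$. We have $\lambda_1\ge|Yx_0|^2=A_0+A_1$ and
$\lambda_1y^2\le A_0$. Hence $R\le A_2$ and $\lambda_1t\ge A_1$.

(i) Since $a_*\le(p-1)/m$, we get $\epsilon/t\le(A_2/m)/(A_1/(p-1))$. The
chi-square tail bound with $x=\kappa/3$ gives, for large $C_0$,
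\[
 \Prob\big(\epsilon>(1+\kappa)t\big)\le4e^{-(p-1)\kappa^2/72}\le p^{-12}.
\]
Let $\epsilon_0=p/(\rho^2+n+p)$. Writing $A_0+A_1$ as a Poisson mixture of
central chi-squares shows that
$\E(A_0+A_1)^{-4}\le\min\{(n+p-9)^{-4},\rho^{-8}\}$. Since
$\epsilon\le a_*A_2/(A_0+A_1)$, we obtain $\E(\epsilon/\epsilon_0)^4\le C$. For
$v>0$, the ratio $\psi(v\epsilon_0)/\psi(\epsilon_0)$ lies between $v$ and
$v^2$. Thus $\E\psi(\epsilon)^2\le C\psi(\epsilon_0)^2$.

In the other direction, $R\ge|Z|^2-\|Z\|^2$ and $\lambda_1\le(\rho+\|\cE\|)^2$.
By the tail bounds, $R\ge np/4$ and $\lambda_1\le C(\rho^2+n+p)$ with
probability tending to one as $p\uparrow\infty$, uniformly in $n\ge2$ and
$\rho$. Since $a_*\ge1/(2n)$, these imply $\epsilon\ge\epsilon_0/C$. The density
of $y$ relative to $\E_0$ is nondecreasing, so $\Prob(y<1/p)\le C/\sqrt p$.
Therefore, with probability at least $1/2$, we have both
$\psi(\epsilon)\ge\psi(\epsilon_0)/C$ and the last conclusion of
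Lemma~\ref{lem:G}. That lemma and the Cauchy-Schwarz inequality give
\[
 \E G\ge\psi(\epsilon_0)\big(p^{-5}/C-Cp^{-6}\big)>0 .
\]

(ii) Constants may now depend on $n$. Choose $K$ so that
$\|Z^\top Z-pI\|\le K\sqrt p$ with probability at least $3/4$ for all $p$, and
take $\rho^2=10K\sqrt p$. For large $p$, with probability at least $1/2$, this
bound holds together with $8K\sqrt p\le A_0\le12K\sqrt p$. All eigenvalues of
$Y^\top Y=A_0x_0x_0^\top+Z^\top Z$ are then $p+O(\sqrt p)$, and
\[
 A_0\ge\lambda_1y^2\ge\lambda_1-\|Z\|^2\ge A_0-2K\sqrt p .
\]
So with probability at least $1/2$, the pair $(\lambda,y)$ satisfies
$1-\epsilon=O(p^{-1/2})$ and $y^2\asymp p^{-1/2}$. Independently,
$\omega\ge p^{-1/2}$ with probability bounded below. When both occur, we have
$g\ge1/2$, $c=O(p^{-1/2})$ and $\xi\ge p^{-1/2}/2$, so $\xi^2/D$ is bounded
below. Hence $\E[gy^2\xi^2/D]\ge c_n'p^{-1/2}$ for some $c_n'>0$.

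By \eqref{D}, the quantity \eqref{gain} is at most $2ys+s^2-gy^2\xi^2/D$. Also
$\E y^2\le\E[A_0/A_1]=O(p^{-1/2})$. Therefore
\[
 \E G\le O(sp^{-1/4})+s^2-c_n'p^{-1/2},
\]
which is negative when $ps^4$ is small enough.
\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:means}]
We first show that $F\ge0$. If $q=0$ then $F=0$, so let $q>0$. On the unit
sphere, the gradient of $\log|Qv|$ is $Qv/|Qv|^2-v$, and its divergence is
$d/|Qv|^2-(p-2)$. The singular set has codimension at least three and carries no
flux. The divergence theorem gives, for almost every $y$,
\[
 |\mathbb S^{p-2}|\,t^{(p-3)/2}\,y\,(1-F(y))
 =\int_{\ip vb\ge y}\Big(\frac d{|Qv|^2}-(p-2)\Big)\,\mathrm dv .
\]
Write $b=se+qe'$ with unit vectors $e=Pe$ and $e'=Qe'$. When $b$ is replaced by
$e$, the same formula holds with $F=0$. So it suffices to show that this
replacement does not decrease the integral. Slice the sphere into circles
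parallel to the plane of $e$ and $e'$. On each circle $|Qv|^2$ is an increasing
function of $\sin^2\phi$, where $\phi$ is the angle from $e$. The two caps cut
out arcs of the same length, which is less than $\pi$. Among such arcs, the one
centered at $\phi=0$ maximizes the integral of $1/|Qv|^2$. Hence $F\ge0$.

Next let $\gamma\sim N(0,I_p)$. Write
$|Q\gamma|^{-2}=\frac12\int_0^\infty e^{-\sigma|Q\gamma|^2/2}\,\mathrm d\sigma$
and substitute $w=(1+\sigma)^{-1/2}$. This gives
\[
 \E\,\frac{f(\gamma)}{|Q\gamma|^2}
 =\int_0^1w^{d-1}\,\E f(P\gamma+wQ\gamma)\,\mathrm dw .
\]
For $l>0$, apply this to $|\ip\gamma b|^{2l}$ and to
$|\ip\gamma b|^{2l}\ip{Q\gamma}b/\ip\gamma b$. The variable
$\ip{P\gamma+wQ\gamma}b$ has variance $V=s^2+q^2w^2$, and the regression
coefficient of $\ip{wQ\gamma}b$ on it is $q^2w^2/V$. We separate $|\gamma|$ from
$\gamma/|\gamma|$ and use $\E|\gamma|^{2l}=(p+2l-2)\E|\gamma|^{2l-2}$. With
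$\mu_l=\int_0^1w^{d-1}V^l\,\mathrm dw$, the result is
\begin{equation}\label{moments}
 \E_lH=(p+2l-2)\mu_l,\qquad
 \E_lF=(p+2l-2)\int_0^1q^2w^{d+1}V^{l-1}\,\mathrm dw .
\end{equation}
These formulas extend to $l=0$ by monotone convergence.

Part (a) follows from \eqref{moments} and $\int_0^1(w^dV^l)'\,\mathrm dw=1$.

For (b) we may assume $q>0$. The substitution $v=V$ gives
\[
 \tau_l=\int_0^1\Big(\frac{(1-s^2/v)_+}{q^2}\Big)^{d/2}
 \Big(\frac d2+l\Big)v^{d/2+l-1}\,\mathrm dv .
\]
This is the mean of a nondecreasing $[0,1]$-valued function under the
$\mathrm{Beta}(d/2+l,1)$ law, which increases stochastically with $l$.

For (c), consider the function $(1-w^2)-\frac{2(d+1)}d\,w(1-w)$ on $(0,1)$. It
changes sign once, from positive to negative, and its integral against $w^{d-1}$
is zero. Since $V^l$ is nondecreasing and $1-V=q^2(1-w^2)$,
\[
 \mu_l-\mu_{l+1}\le\frac{2(d+1)}d\int_0^1(1-w)\,q^2w^dV^l\,\mathrm dw .
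\]
From $V\ge q^2w^2$ we get $(w^{d-1}V^{l+1})'\ge(2l+d+1)q^2w^dV^l$. An
integration by parts then bounds the last integral by $\mu_{l+1}/(2l+d+1)$.
Since $(2l+p-2)/(2l+d+1)\le(p-2)/(d+1)$, we conclude that
$(2l+p-2)(\mu_l-\mu_{l+1})\le2K_0\mu_{l+1}$. By \eqref{tilt} and
\eqref{moments},
\[
 (p-1)\E_l'H=(2l+p)\big[(p-3)\mu_{l+1}+(2l+p-2)(\mu_l-\mu_{l+1})\big],
\]
and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
Put $\tau=\tau_{l+1}$. By \eqref{tilt} and Lemma~\ref{lem:means},
\begin{align*}
 (p-1)\E_l'\Theta\le{}&\frac\tau2\big[(2l+p)K_l+(2l+1)K_{l+1}\big]-(2l+1)\\
 &+\frac\alpha d\,(p-3+2K_0)\big(2l+p-(2l+2)\tau K_{l+1}\big).
\end{align*}
The right side is affine in $\tau\in[0,1]$, so we need only check the endpoints.
At $\tau=0$ it is at most $p-1$, because $\alpha(p-3+2K_0)\le\alpha(p+1)\le d$.
At $\tau=1$ it equals
\begin{equation}\label{end}
 \frac{p-1}2+\frac k2\Big[\frac{2l+p}{2l+d}+\frac{2l+1}{2l+d+2}\Big]
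 +\alpha(p-3+2K_0)K_{l+1}.
\end{equation}
Since $p\le2d+2$, the bracket is at most
$2+\frac{d+2}{2l+d}-\frac{d+1}{2l+d+2}$. This decreases in $l$, and equals
$2+\frac2d+\frac1{d+2}$ at $l=0$. So the middle term of \eqref{end} is at most
$7k/6+1$.

For the last term, use $K_{l+1}\le K_1$ and
\[
 d\Big[(p-3+2K_0)K_1-\frac43(p-1)\Big]
 =(p-1)\Big(k-\frac d3\Big)+\frac{2k}{d+2}.
\]
This is at most $2pk/3$ when $d\ge k$, and at most $(p+1)k/3$ when $d\ge2k$.
Under either hypothesis on $\alpha$, the last term of \eqref{end} is therefore
at most $\frac43(p-1)\alpha+k/3$. Finally,
$3k/2+1\le\frac56(2k+1)\le\frac56(p-1)$. So \eqref{end} is at most
$\frac43(p-1)(1+\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
(a) The function $\iota(z)=zL$ is the mean of $x_1$ under the uniform law on the
sphere of $\R^n$ reweighted by $e^{zx_1}$. In particular $0\le\iota\le1$. For
$n\ge3$ and $z>0$, the variable $v=1-x_1$ has density proportional to
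$v^{(n-3)/2}e^{-zv}$ times the nonincreasing function
$(2-v)^{(n-3)/2}1_{\{v<2\}}$. Its mean is thus at most the gamma mean
$(n-1)/(2z)$.

For $n=2$, $\Phi(z^2)$ is the modified Bessel function of order zero, and
Bessel's equation gives $(z\iota)'=z(1-\iota^2)$. Hence $\iota\le z/2$, and in
turn $\iota\ge z/2-z^3/16$. For $z\le4/3$, the function $f=z(1-\iota)$ therefore
satisfies $f\le z-7z^2/18\le9/14<2/3$. Moreover $f'=1-2f+f^2/z$, which is
negative when $f=2/3$ and $z>4/3$. So $f$ never reaches $2/3$.

(b) With $\nu=n/2\ge1$ we have
$\Phi^{(l)}(v)=4^{-l}\sum_i(v/4)^i/(i!\,(\nu)_{i+l})$. Since
$(\nu)_i(\nu)_{i+2}\le2(\nu)_{i+1}^2$, the Cauchy-Schwarz inequality gives
$(\Phi')^2\le2\Phi\Phi''$.

Condition on $\lambda$ and on all coordinates of $u$ except $u_1$ and $u_j$. Let
$\phi$ be the polar angle of $(u_1,u_j)$. Then $z^2=v_0+v_1\cos^2\phi$ and
$U_j=Lv_1\sin^2\phi$ for some constants $v_0,v_1\ge0$. The density of $\phi$ is
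proportional to $\Phi(z^2)$. Put
\[
 w_l=\frac{\Phi^{(l)}(v_0)\,v_1^l}{l!}\int_0^{2\pi}\cos^{2l}\phi\,\mathrm d\phi .
\]
For $l\ge1$ we have
$\int\cos^{2l-2}\phi\,\sin^2\phi=\frac1{2l-1}\int\cos^{2l}\phi$. Expanding
$\Phi$ and $\Phi'$ at $v_0$ shows that the conditional mean of $U_j$ is
\[
 \sum_{l\ge1}\frac{2l}{2l-1}\,w_l\Big/\sum_{l\ge0}w_l .
\]
This is at most $3/2$ provided $w_1\le3w_0+w_2/3$. The averages of $\cos^2\phi$
and $\cos^4\phi$ are $1/2$ and $3/8$. So $(\Phi')^2\le2\Phi\Phi''$ gives
$w_1^2\le\frac83w_0w_2$, and hence $w_1\le2\sqrt{w_0w_2}\le3w_0+w_2/3$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Baranchik, A. J. (1964). Multiple regression and estimation of the mean of
a multivariate normal distribution. Technical Report 51, Stanford University.
\item Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A. N., Lan, T.,
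Lin, Y. \& Yao, D. (2026). Principal component error in high-dimensional factor
models. arXiv:2609.20550.
\item Cand\`es, E. J., Sing-Long, C. A. \& Trzasko, J. D. (2013). Unbiased risk
estimates for singular value thresholding and spectral estimators. \emph{IEEE
Trans. Signal Process.} 61.
\item Davidson, K. R. \& Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces},
Vol.~1. North-Holland.
\item Efron, B. \& Morris, C. (1972). Empirical Bayes on vector observations: an
extension of Stein's method. \emph{Biometrika} 59.
\item Goldberg, L. R., Gurdogan, H. \& Kercheval, A. (2025). Portfolio
optimisation via strategy-specific eigenvector shrinkage. \emph{Finance Stoch.}
\item Goldberg, L. R. \& Kercheval, A. N. (2023). James-Stein for the leading
eigenvector. \emph{Proc. Natl. Acad. Sci. USA} 120, e2207046120.
\item Goldberg, L. R., Papanicolaou, A. \& Shkolnik, A. (2022). The dispersion
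bias. \emph{SIAM J. Financial Math.} 13.
\item Gurdogan, H. \& Kercheval, A. (2022). Multiple anchor point shrinkage for
the sample covariance matrix. \emph{SIAM J. Financial Math.} 13.
\item Gurdogan, H. \& Shkolnik, A. (2026). Recovery limits for eigenvector
alignment in HDLSS spiked covariance models. arXiv:2609.23081.
\item James, A. T. (1964). Distributions of matrix variates and latent roots
derived from normal samples. \emph{Ann. Math. Statist.} 35.
\item James, W. \& Stein, C. (1961). Estimation with quadratic loss. \emph{Proc.
Fourth Berkeley Symp. Math. Statist. Probab.} 1.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}.
Wiley.
\item Seong, G., Hong, S. \& Jung, S. (2026). Augmented James-Stein estimation
for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315.
\item Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally
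invariant estimator of a covariance matrix. \emph{J. Japan Statist. Soc.} 25.
\item Shkolnik, A. (2022). James-Stein estimation of the first principal
component. \emph{Stat} 11. arXiv:2109.01975.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a
multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math.
Statist. Probab.} 1.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} 9.
\item Yoon, D. \& Jung, S. (2025). Adaptive reference-guided estimation of
principal component subspace in high dimensions. arXiv:2411.15899.
\end{list}

\end{document}
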